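# THE DEPTH COST OF A POTENTIAL: SHARP TRACKING RATES FOR LINEARIZED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a missing interaction can depth replace? *Transformers as Effective Fields* bounds the trajectory error of a depth-$T$ model by $O(T^{-1})$ plus a field error. For a target outside the block class, that field error stays positive at every width. We determine optimal rates for real, softmax-free blocks with a linear feed-forward branch, on states of fixed size $N\times C$ with $N,C\ge2$. Weights and head counts are unrestricted. Error is measured at every layer, uniformly over a ball of initial states centered at the origin.

Blocks generated by a potential, called tied, follow a nonzero linear-attention flow at rate $\Theta(T^{-1})$, $\Theta(T^{-1/3})$ or $\exp(-\Theta(\sqrt{\log T}))$. The last case is generic, and its upper bound is proved for $C\ge4$. For the gradient flow of a token-isometry-invariant polynomial energy of degree $2p\ge4$, untied blocks have optimal error $\Theta(T^{-1/(1+\lceil\log_2(p-1)\rceil)})$. We also characterize the tied exponent exactly. At degree six, the tied rate is $T^{-1/2}$ if the sextic term is a sum of squared gradients of invariant quartics, and $T^{-1/4}$ otherwise.

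## 1 INTRODUCTION

Anonymous (2027) shows that token-isometry-invariant potentials generate, to leading order, a linear feed-forward branch and exchange-tied linear attention. That paper identifies two kinds of field that such a block misses: untied attention and interactions of higher order. Its Theorem 7 bounds the trajectory error by $O(T^{-1}+\delta^*_{\rm A}+\delta^*_{\rm MLP})$, where the $\delta^*$ terms are best field errors. Its Theorem 23 gives a positive field error for omitted orders and leaves open whether this floor survives composition of layers.

Without further constraints, composition is very efficient. With untied heads, auxiliary features and a final readout, every Gram-polynomial map has an exact representation of depth logarithmic in its degree (Gai et al., 2026). The field interpretation asks for more, since the state itself must follow the flow at every layer. We prove matching upper and lower bounds for this problem, for real linearized blocks with at least two tokens and two features.

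**Contributions.**

(i) We classify linear-attention targets by their optimal tied rate. The slowest class is detected by the skew matrix
$$\omega\Big(\sum_hXB_hX^\top XV_h\Big)=\operatorname{skew}\sum_h\big(B_hV_h^\top+\operatorname{Tr}(V_h)B_h\big).$$
If $\omega\ne0$ and $C\ge4$, accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(\log(1/\varepsilon))}$ tied blocks, while $O(1/\varepsilon)$ untied blocks suffice.

(ii) For polynomial energies, we show that the interaction-order floor disappears under composition, and we determine the optimal exponents. Doubling the Gram degree of the field costs untied blocks exactly one more factor $1/\varepsilon$ in depth.

(iii) We show that tied blocks are sensitive to the sign of a sextic energy. Following the gradient flow of $\|X\|^6$ takes depth $\Theta(\varepsilon^{-2})$. For $-\|X\|^6$, on a ball where the flow exists, it takes $\Theta(\varepsilon^{-4})$.

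## 2 BACKGROUND

**Notation** Fix $N,C\ge2$. States are $X\in\mathbb R^{N\times C}$ with the Frobenius norm, and $G=X^\top X$. Write $\mathrm{Sym}$ for the symmetric $C\times C$ matrices, $e_{ij}$ for the matrix units, and $\operatorname{skew}P=(P-P^\top)/2$.

Let $\mathcal P_w$ be the functions of $X$ that are homogeneous polynomials of degree $w$ in $G$. For a function $\varphi$ and a matrix $P$, the symbol $\varphi P$ denotes the field $X\mapsto\varphi(X)XP$. Those with $\varphi\in\mathcal P_w$ span the space $\mathcal W_w$ of fields of *weight* $w$. The weight-$w$ part of $Y$ is $Y^{(w)}$. For $B\in\mathrm{Sym}$, put $\ell_B=\frac12\operatorname{Tr}(GB)$, so $\nabla\ell_B=B$. The powers $\ell_B^w$ span $\mathcal P_w$.

The derivative of $\varphi$ along $Y$ is $Y(\varphi)$, and $\exp(tY)$ is the flow of $Y$. The bracket $[Y,Z]=DZ\,Y-DY\,Z$ adds weights, and
$$[\varphi P,\psi Q]=\varphi P(\psi)\,Q-\psi Q(\varphi)\,P+\varphi\psi\,(PQ-QP).\tag{1}$$
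The bracket of two spaces means the span of the brackets. Constants may depend on $N$, $C$, the target and the ball of initial states, but not on the depth or the network.

### 2.1 Tied and Untied Blocks

The space $\mathcal W_1$ consists of all sums of linear-attention heads $XBGV$. Its potential-generated part is $\mathcal G=\nabla\mathcal P_2$.

**Definition 1 (Blocks).** An *untied block* is a map $X\mapsto(X+f(X))(I+A)$ with $f\in\mathcal W_1$ and $A\in\mathbb R^{C\times C}$. It is *tied* if $f\in\mathcal G$ and $A\in\mathrm{Sym}$.

This is the real linearized attention-then-MLP block of Anonymous (2027), with the step size absorbed in the weights. The space $\mathcal G$ is spanned by the exchanged pairs $X(BGV+VGB)=\frac12\nabla\operatorname{Tr}(GBGV)$ with $B,V\in\mathrm{Sym}$. Indeed, these traces include $(u^\top Gv)^2$ and $2(u^\top Gv)^2+2(u^\top Gu)(v^\top Gv)$, so they span $\mathcal P_2$. Tying is a condition within a block. Different layers have independent weights.

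### 2.2 Best Attainable Trajectory Error

Fix $\mathcal K=\{\|X\|\le R\}$ with $R>0$. We always assume that the flow of the target $F$ exists on $[0,1]$ from every point of $\mathcal K$.

**Definition 2 (Tracking Error).** With $\Psi_k$ the composition of the first $k$ of $T$ blocks, set
$$\mathcal E_T(F)=\inf_{\text{blocks}}\ \max_{0\le k\le T}\ \sup_{X\in\mathcal K}\big\|\Psi_k(X)-\exp(\tfrac kTF)(X)\big\|.$$
A superscript specifies tied or untied blocks.

## 3 SHARP DEPTH RATES

### 3.1 Fields Generated by Tied Blocks

For $a\in\mathcal G$ and $S\in\mathrm{Sym}$, write $aS$ for $X\mapsto a(X)S$. Let $\mathcal H\subset\mathcal W_1$ be the span of these fields.

**Lemma 1 (Cubic Sector).** *We have $\mathcal G+[\mathrm{Sym},\mathcal G]=\mathcal H$ and $[\mathcal W_0,\mathcal H]\subset\mathcal H$. The rule $\omega(\ell_BP)=\operatorname{skew}(PB)$ defines a linear map on $\mathcal W_1$ with kernel $\mathcal H$, and*
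$$\omega(XBGV)=\operatorname{skew}\big(BV^\top+\operatorname{Tr}(V)B\big)\quad\text{for all matrices }B,V.$$

**Lemma 2 (Higher Sectors).** *We have $[\mathcal G,\mathcal H]=\mathcal W_2$ and $[\mathcal G,\mathcal W_w]=\mathcal W_{w+1}$ for $w\ge2$. Also, $[\mathcal W_v,\mathcal W_w]=\mathcal W_{v+w}$ for $v,w\ge1$.*

**Definition 3 (Bracket Levels).** Set
$$\mathcal A_1=\mathrm{Sym}+\mathcal G,\qquad\mathcal A_{j+1}=\mathcal A_j+[\mathcal A_j,\mathcal A_j],\qquad\kappa(F)=1+\min\{j:F\in\mathcal A_j\}.$$

Each $\mathcal A_j$ is finite-dimensional, so membership is decided by linear algebra. An *energy of order $p$* is $E=E_1+\dots+E_p$ with $E_i\in\mathcal P_i$ and $E_p\ne0$.

**Lemma 3 (Level of an Energy).** *We have $\mathcal A_2=\mathcal W_0+\mathcal H+[\mathcal G,\mathcal G]$, and $\mathcal W_w\subset\mathcal A_j$ for $2\le w\le2^{j-2}$. Every $Y\in[\mathcal G,\mathcal G]$ satisfies $\langle X,Y(X)\rangle=0$. For an energy of order $p\ge3$,*
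$$2+\lceil\log_2p\rceil\le\kappa(-\nabla E)\le3+\lceil\log_2(p-1)\rceil.\tag{2}$$

Appendix A proves these lemmas.

### 3.2 Untied Attention as a Target

**Theorem 4 (Three Rates).** *Let $F(X)=XA+f(X)$ with $A\in\mathrm{Sym}$ and $0\ne f\in\mathcal W_1$. As $T\to\infty$:*

*(a) If $f\in\mathcal G$, then $\mathcal E_T^{\rm tied}(F)=\Theta(T^{-1})$.*

*(b) If $f\notin\mathcal G$ and $\omega(f)=0$, then $\mathcal E_T^{\rm tied}(F)=\Theta(T^{-1/3})$.*

*(c) If $\omega(f)\ne0$, then $\mathcal E_T^{\rm tied}(F)\ge e^{-c_1\sqrt{\log T}}$. If also $C\ge4$, then $\mathcal E_T^{\rm tied}(F)\le e^{-c_2\sqrt{\log T}}$. Here $c_1,c_2>0$ are constants.*

In all three cases, untied Euler steps give error $O(T^{-1})$.

### 3.3 Omitted Interaction Orders as a Target

**Theorem 5 (Polynomial Energies).** *Let $F=-\nabla E$ for an energy of order $p\ge2$, and put $\nu=1+\lceil\log_2(p-1)\rceil$. Let $\Sigma\subset\mathcal P_3$ be the cone of finite sums $\sum_i\|a_i(X)\|^2$ with $a_i\in\mathcal G$. As $T\to\infty$:*

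*(a) $\mathcal E_T^{\rm untied}(F)=\Theta(T^{-1/\nu})$.*

*(b) If $p=3$, then $\mathcal E_T^{\rm tied}(F)$ is $\Theta(T^{-1/2})$ when $E_3\in\Sigma$, and $\Theta(T^{-1/4})$ otherwise.*

*(c) If $p\ge4$, then $\mathcal E_T^{\rm tied}(F)=\Theta(T^{-1/\kappa(F)})$. Moreover $\kappa(F)\in\{\nu+1,\nu+2\}$, with $\kappa(F)=\nu+2$ whenever $p-1$ is a power of two.*

*Proof sketch for both theorems.* A network with error $\varepsilon$ can only make excursions of size $O(\varepsilon)$. A commutator of two excursions has size $\varepsilon^2$, so each bracket level costs a factor $1/\varepsilon$.

Tied blocks pay one further factor. A step along $a\in\mathcal G$ followed by a step along $-a$ leaves the drift $-\frac12\nabla\|a\|^2$, whose radial part has a fixed sign. Unless the target absorbs this drift, typical attention steps must have size $O(\varepsilon^2)$.

Finally, $\omega$ vanishes on the cubic part of every $\mathcal A_j$. A field with $\omega\ne0$ must therefore be approximated by fields of degree polynomial in $1/\varepsilon$, which takes $\Theta(\log(1/\varepsilon))$ levels. Appendices B and C give the complete proofs. □

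**Scope.** The lower bounds assume nothing about weight size or regularity across depth. The constructions use weights that oscillate across layers. The theorems do not cover complex states, softmax, auxiliary features, or error measured only at the last layer.

## 4 EXAMPLES

The table gives the order of the least depth that reaches error $\varepsilon$. Take $C\ge4$ and $R$ small enough for the flows to exist.

| Target field | Untied depth | Tied depth |
|---|---|---|
| $XG$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| $XGV$, with $V$ symmetric and not scalar | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3})$ |
| $XBGV$, with $B,V$ symmetric and $BV\ne VB$ | $O(\varepsilon^{-1})$ | $\varepsilon^{-\Theta(\log(1/\varepsilon))}$ |
| $-\nabla(\operatorname{Tr}G)^3$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| $+\nabla(\operatorname{Tr}G)^3$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
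| $-\nabla E$, with $E$ of order five | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-5})$ |

For symmetric $B,V$, one has $\omega=\frac12(BV-VB)$. The second field is not a gradient because its coefficient $GV$ is not symmetric. The sextic rows use $(\operatorname{Tr}G)^3=\|\nabla\frac14(\operatorname{Tr}G)^2\|^2$. Since $\omega$ is a nonzero polynomial in $(B,V)$, almost every head falls under Theorem 4(c).

## 5 RELATED WORKS

The closest algebraic result is that of Gai et al. (2026). Besides their representation theorem, they prove that untied heads generate all positive weights, using brackets with radial fields. Their result contains the case $v=1$ of the last identity in Lemma 2, and our proof also uses radial fields. Marcotte & Bruna (2026) prove interpolation by residual attention and cancel Euler errors through local invertibility. Lemma 8 uses the same principle on Taylor jets, with control of all intermediate states.

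Sander et al. (2022) bound the distance between a residual network and an associated ODE. Cheng et al. (2026) identify the time needed to approximate an endpoint map with a sub-Finsler distance. Guo (2027) studies error along the whole path, obtaining worst-case description lengths and call counts when the approximating ReLU network may grow. Our results give the optimal depth for individual targets with a fixed block class.

Commutator approximation and coordinates built from successive flows are classical in control theory. Jean (2003) estimates the cost of following a path inside a sub-Riemannian tube. Our tube is Euclidean, and the relevant quantity is the nesting depth of brackets rather than their length. The drift $\nabla\|a\|^2$ is the implicit gradient regularization of Barrett & Dherin (2021). Beauchard et al. (2024) relate sign-definite terms of a similar kind to order barriers for splitting methods. The multiplication device in Appendix B.3 is due to Ben-Or & Cleve (1992).

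## 6 CONCLUSION AND PERSPECTIVES

For real linearized blocks, the two obstructions in the effective-field picture have very different costs. An omitted polynomial order of the energy is recovered at polynomial depth. A generic untied head, which has the same degree as the block itself, needs quasi-polynomial tied depth. We have not proved the matching upper bound in Theorem 4(c) for $C=2,3$. We also have no closed formula for $\kappa$ when the two bounds in (2) differ.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Transformers as effective fields: From symmetry breaking to architecture. Under review at ICLR, 2027.

D. Barrett and B. Dherin. Implicit gradient regularization. In *ICLR*, 2021.

K. Beauchard, A. Busnot Laurent, and F. Marbach. Control theory and splitting methods. arXiv:2407.02127, 2024.

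M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.

J. Cheng, Q. Li, T. Lin, and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

K. Gai, X. Li, and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

B. Guo. Transformation paths in residual networks and neural flows. arXiv:2612.41614, 2027.

F. Jean. Entropy and complexity of a path in sub-Riemannian geometry. *ESAIM: COCV*, 9:485–508, 2003.

O. D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 27:55–64, 1928.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

M. Sander, P. Ablin, and G. Peyré. Do residual neural networks discretize neural ordinary differential equations? In *NeurIPS*, 2022.

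## A EXPANDED PROOFS OF THE BRACKET LEMMAS

*Proof of Lemma 1.* For $E\in\mathcal P_2$, $S\in\mathrm{Sym}$ and a linear field $A$, differentiation gives
$$[A,(\nabla E)S]=\nabla(A(E))\,S-(\nabla E)(A^\top S+SA).$$
This proves the first two claims.

Suppose that $P(G)$ is linear in $G$ and $XP(G)=0$ for all $X$. Take $X$ with just two nonzero rows $u^\top,v^\top$, and scale $v$. The first row gives $u^\top P(vv^\top)=0$, so $P=0$. Thus $B\otimes P\mapsto\ell_BP$ identifies $\mathrm{Sym}\otimes\mathbb R^{C\times C}$ with $\mathcal W_1$, and $\omega$ is well defined.

The fields $\ell_B\,BS$ span $\mathcal H$, and $BSB$ is symmetric. Hence $\mathcal H\subset\ker\omega$.

Conversely, write a functional annihilating $\mathcal H$ as $\ell_BP\mapsto\operatorname{Tr}(\Lambda(B)^\top P)$ with $\Lambda$ linear. Then $B\Lambda(B)$ is skew for all $B$, so $\Omega=\Lambda(I)$ is skew. The map $\Lambda_0(B)=\Lambda(B)-\Omega B$ has the same property and vanishes at $I$. Polarizing at $(B,I)$ shows that $\Lambda_0(B)$ is skew. Since $B\Lambda_0(B)$ is also skew, $\Lambda_0(B)$ commutes with $B$. It therefore vanishes when $B$ has distinct eigenvalues, and hence always. The functional is $-\operatorname{Tr}(\Omega PB)$, which factors through $\omega$. This proves $\ker\omega=\mathcal H$.

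For the last formula, take an orthonormal basis $S_\alpha$ of $\mathrm{Sym}$. Use $G=2\sum_\alpha\ell_{S_\alpha}S_\alpha$ and $2\sum_\alpha S_\alpha VS_\alpha=V^\top+\operatorname{Tr}(V)I$. □

*Proof of Lemma 2.* Put $\mathcal H_1=\mathcal H$, and $\mathcal H_w=\mathcal W_w$ for $w\ge2$. Fix $w\ge1$ and let $\mathcal B=[\mathcal G,\mathcal H_w]$. This space is invariant under orthogonal changes of feature basis. Write $y_i=G_{ii}/2$ and $e_i=e_{ii}$, so $\nabla y_i=e_i$ and $e_i(y_j)=2\delta_{ij}y_j$. When $w=1$, membership in $\mathcal H$ below is checked by Lemma 1: $\ell_BP\in\mathcal H$ exactly when $PB$ is symmetric.

*Step 1: $y^\beta e_j\in\mathcal B$ whenever $|\beta|=w+1$.* For $|\alpha|=w$, equation (1) gives
$$[y_ke_k,\,y^\alpha e_j]=2(\alpha_k-\delta_{jk})\,y_ky^\alpha e_j,\tag{3}$$
$$[\nabla(y_jy_k),\,y^\alpha e_j]=2\alpha_j\,y_ky^\alpha e_j-2y_jy^\alpha e_k\qquad(k\ne j,\ \alpha_k=0).\tag{4}$$
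Equation (3) suffices if $\beta_j\notin\{0,2\}$, or if $\beta_k\ge2$ for some $k\ne j$.

Otherwise, unless $y^\beta=y_j^2$, some $k\ne j$ has $\beta_k=1$. Put $y^\alpha=y^\beta/y_k$. If $\beta_j=2$, use (4), whose last term has already been obtained. If $\beta_j=0$, use (4) with $j$ and $k$ exchanged.

The remaining case is $y_1^2e_1$, up to relabeling. With $g=G_{12}$, it follows from
$$[y_1e_{12},\nabla(y_1g)]=3y_1^2e_1-y_1^2e_2-4y_1g\,e_{12},\qquad[y_1e_1,\,g\,e_{12}]=2y_1g\,e_{12}.$$

*Step 2: symmetric coefficients.* Step 1 gives $\ell_B^{w+1}I\in\mathcal B$ for diagonal $B$, and hence for all symmetric $B$. Thus $\mathcal P_{w+1}I\subset\mathcal B$. For $\varphi\in\mathcal P_w$ and $a\in\mathcal G$, we have $[\varphi I,a]=2\varphi a-a(\varphi)I$, so $\varphi a\in\mathcal B$. The identity
$$2lm\nabla n=l\nabla(mn)+m\nabla(ln)-n\nabla(lm)\qquad(l,m,n\in\mathcal P_1)$$
then gives $\mathcal P_{w+1}\mathrm{Sym}\subset\mathcal B$.

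*Step 3: skew coefficients.* Let $B$ be diagonal and $S=e_{ij}+e_{ji}$ with $i\ne j$. Modulo $\mathcal P_{w+1}\mathrm{Sym}$,
$$[\nabla(\ell_B\ell_S),\,\ell_B^we_j]\equiv\ell_B^{w+1}(e_{ij}-e_{ji}).$$
Orthogonal invariance now gives $\mathcal B=\mathcal W_{w+1}$.

*The last identity.* Let $\varphi\in\mathcal P_v$ and $\psi\in\mathcal P_w$. Since $[\varphi I,\psi P]=2w\,\varphi\psi P-\psi P(\varphi)I$, it suffices to obtain $\mathcal P_{v+w}I$. If $v\ne w$, use $[\varphi I,\psi I]=2(w-v)\varphi\psi I$. If $v=w$, use
$$[\varphi I,\psi P]-[\psi I,\varphi P]=\big(\varphi P(\psi)-\psi P(\varphi)\big)I.$$
For $q\in\mathcal P_{w-1}$, the choices $(\varphi,\psi,P)=(qy_1,qy_2,e_2)$ and $(qy_1,qg,e_{12})$ give $2q^2y_1y_2I$ and $2q^2y_1^2I$. By orthogonal invariance we obtain every $q^2\ell_B^2I$, and these span $\mathcal P_{2w}I$. □

*Proof of Lemma 3.* Commutators of symmetric matrices span the skew matrices, so Lemma 1 gives the formula for $\mathcal A_2$. Lemma 2 gives $\mathcal W_2\subset\mathcal A_3$ and $\mathcal W_3\subset\mathcal A_4$. For $w\ge4$, split $w=\lfloor w/2\rfloor+\lceil w/2\rceil$ and use induction. This proves the stated inclusions and the upper bound in (2).

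Fields $a,b\in\mathcal G$ are homogeneous cubics with symmetric Jacobians. Hence
$$\langle X,Db\,a\rangle=3\langle b,a\rangle,\tag{5}$$
and $[a,b]$ is tangent to the spheres $\|X\|=\text{const}$. Brackets preserve this tangency. By induction, for $j\ge2$, the space $\mathcal A_j$ has weights at most $2^{j-1}$, and its part of weight $2^{j-1}$ is tangent. But $\langle X,\nabla E_p\rangle=2pE_p\ne0$. So $-\nabla E\in\mathcal A_j$ forces $p-1<2^{j-1}$, which is the lower bound in (2). □

## B COMPLETE PROOFS OF THE UPPER BOUNDS

A *word* is a finite sequence of maps, called letters, applied in order. Prefixes and contiguous subwords are identified with their compositions. In Appendix B.1, $1/\varepsilon$ is an integer, and estimates hold on every fixed ball of $\mathbb C^{N\times C}$ once $\varepsilon$ is small. Cauchy's inequalities then give the same estimates for derivatives.

### B.1 Commutators Built from Blocks

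**Lemma 6 (Repetition and Substitution).**

*(a) Let $\tau\le\varepsilon$ with $1/\tau$ an integer. Suppose a word of $m$ blocks equals $\mathrm{id}+\tau F+O(\tau\varepsilon)$, with prefixes $\mathrm{id}+O(\varepsilon)$, on a fixed neighborhood of the target trajectories. Then $\mathcal E_T(F)=O(\varepsilon)$ for all $T\ge m/\tau$.*

*(b) Suppose all subwords of a word of $L$ letters are $2$-Lipschitz and move points by $o(1)$ on a ball. Replace each letter by a map within $\eta$ of it, where $L\eta=o(1)$. On any fixed smaller ball, each prefix changes by at most $2L\eta$.*

*Proof.* For (a), place one copy of the word between layers $\lfloor i\tau T\rfloor$ and $\lfloor(i+1)\tau T\rfloor$, padded with identity blocks. Discrete Grönwall bounds the error at the ends of the copies, and the prefix bound covers the other layers. For (b), telescope over the letters. Each replacement error is propagated by an exact subword. Induction keeps the perturbed states in the larger ball. Both arguments also apply on real balls. □

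**Lemma 7 (Nested Commutators).** *Let $\mathcal S_1$ be the span of a finite set $\mathcal S$ of polynomial fields, and let $\mathcal S_{j+1}=\mathcal S_j+[\mathcal S_j,\mathcal S_j]$. For $Y\in\mathcal S_j$, some word of $O(\varepsilon^{1-j})$ letters $\exp(\varepsilon a)$ equals $\mathrm{id}+\varepsilon Y+O(\varepsilon^2)$ and has all subwords $\mathrm{id}+O(\varepsilon)$. The fields $a$ come from a fixed finite set of multiples of elements of $\mathcal S$.*

*Proof.* Concatenation handles sums, and in particular the case $j=1$. Let $U,W$ be words for $Y,Z\in\mathcal S_j$. Reversing a word and negating its letters gives its exact inverse. Taylor expansion gives $W\circ U-U\circ W=\varepsilon^2[Y,Z]+O(\varepsilon^3)$. Therefore
$$W\circ U\circ W^{-1}\circ U^{-1}=\mathrm{id}+\varepsilon^2[Y,Z]+O(\varepsilon^3).$$
Repeat this commutator $1/\varepsilon$ times. A subword consists of at most $1/\varepsilon$ complete commutators and boundedly many subwords of $U^{\pm1},W^{\pm1}$. It is therefore $\mathrm{id}+O(\varepsilon)$. □

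**Lemma 8 (Cancelling Euler Errors).** *Fix $f\in\mathcal W_1$ and $n\ge1$. Some word of $O(1)$ untied blocks equals $\exp(\varepsilon f)+O(\varepsilon^{n+1})$ and has prefixes $\mathrm{id}+O(\varepsilon)$. If $f\in\mathcal G$, the same holds with $O(1/\varepsilon)$ tied blocks.*

*Proof.* The Taylor jets $\mathrm{id}+u_1+\dots+u_n$ at the origin, with $u_w\in\mathcal W_w$, form a Lie group under truncated composition. The component $u_1$ is additive. Let $J$ be the subgroup with $u_1\in\mathcal H$, and let $\Gamma$ be the subgroup generated by $\exp(\mathcal G)$.

Consider the following curves through the identity of $J$:
$$c(t)=g\circ\exp\big(a(I+tS)\big)\circ\exp(-a)\circ g^{-1},\qquad g\in\Gamma,\ a\in\mathcal G,\ S\in\mathrm{Sym}.$$
Let $\mathcal V$ be the span of their velocities at $t=0$. It is invariant under conjugation by $\Gamma$, so $[\mathcal G,\mathcal V]\subset\mathcal V$. Take $g=\mathrm{id}$, replace $a$ by $\delta a$, divide the velocity by $\delta$, and let $\delta\to0$. This shows $aS\in\mathcal V$. By Lemma 2, $\mathcal V$ is the whole tangent space of $J$.

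Choose curves $c_1,\dots,c_d$ whose velocities form a basis. Then
$$\Pi(t)=c_1(t_1)\circ\dots\circ c_d(t_d)\circ\exp(f)$$
is a local diffeomorphism at $0$ into the coset $\{u_1\in f+\mathcal H\}$. It is a product of a fixed number of flows $\exp(b)$ of cubic fields.

Replace each of these flows by $m$ steps $\mathrm{id}+b/m$. The resulting jet $\Pi_m(t)$ is continuous in $t$, lies in the same coset, and equals $\Pi(t)+O(1/m)$ uniformly for $|t|\le1$. For large $m$, the map $t\mapsto t-\Pi^{-1}(\Pi_m(t))$ therefore sends a closed ball of radius $O(1/m)$ into itself. Brouwer's theorem gives $t=O(1/m)$ with $\Pi_m(t)=\exp(f)$ as jets.

On a small complex ball independent of $m$, every prefix of this Euler word is $X+O(\|X\|^3)$ uniformly. By the Schwarz lemma, the whole word is $\exp(f)(X)+O(\|X\|^{2n+3})$ uniformly. Conjugate by $X\mapsto\sqrt\varepsilon X$. The steps become $\mathrm{id}+\varepsilon b/m$, the prefixes become $\mathrm{id}+O(\varepsilon)$, and the word becomes $\exp(\varepsilon f)+O(\varepsilon^{n+1})$. For untied blocks, fix one large $m$.

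For tied blocks, take $m=1/\varepsilon$. Every step has the form $X\mapsto X+\nabla E(X)M$, with $E\in\mathcal P_2$ and symmetric $M=I+O(\varepsilon)$. Put $L=M^{1/2}$ and $\widetilde E(Y)=E(YL)$. The step is exactly the tied block $X\mapsto XL^{-1}$ followed by the tied block $Y\mapsto(Y+\nabla\widetilde E(Y))L$. Since $L=I+O(\varepsilon)$, the prefix bound persists. □

**Lemma 9 (Cost of One Step).** *For $Y\in\mathcal A_j$, some word of $O(\varepsilon^{-j})$ tied blocks equals $\mathrm{id}+\varepsilon Y+O(\varepsilon^2)$ and has prefixes $\mathrm{id}+O(\varepsilon)$. For $Y$ of weight at most $2^{j-1}$, $O(\varepsilon^{1-j})$ untied blocks suffice.*

*Proof.* Apply Lemma 7 to a homogeneous basis of $\mathcal A_1$ or of $\mathcal W_0+\mathcal W_1$. In the second case, Lemma 2 shows that $\mathcal S_j$ contains all weights up to $2^{j-1}$. A linear letter is exactly one block. Replace each cubic letter using Lemma 8 with $n=j$. By Lemma 6(b), the total change is $O(\varepsilon^{1-j}\varepsilon^{j+1})=O(\varepsilon^2)$. □

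### B.2 Polynomial Rates

Lemmas 9 and 6(a) give $\mathcal E_T^{\rm untied}(F)=O(T^{-1/\nu})$ in Theorem 5. They also give $\mathcal E_T^{\rm tied}(F)=O(T^{-1/(j+1)})$ for $F\in\mathcal A_j$. With Lemma 3, this proves the upper bounds in Theorems 4(b), 5(a), 5(c), and the second case of 5(b). Theorem 4(a) uses ordinary Euler steps.

For the first case of Theorem 5(b), write $E_3=\frac12\sum_i\|a_i\|^2$. For each $i$,
$$(\mathrm{id}-\sqrt\tau a_i)\circ(\mathrm{id}+\sqrt\tau a_i)=\mathrm{id}-\tfrac\tau2\nabla\|a_i\|^2+O(\tau^{3/2}).$$
Concatenate these pairs with one Euler block for $-\tau\nabla(E_1+E_2)$. Lemma 6(a) with $\tau=\varepsilon^2$ gives error $O(T^{-1/2})$. □

### B.3 The Upper Bound in Theorem 4(c)

We have $\omega(G_{13}e_{23})=\operatorname{skew}e_{21}$. So $F$ is the sum of a field $F_0\in\mathcal A_2$ and finitely many relabeled fields $c\,G_{13}e_{23}$. We construct a word for one of these.

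Choose $\rho$ so that the target trajectories lie in the ball of radius $\rho-3$. Put $s=1-G_{11}/\rho^2$, which lies in $[0,1]$ on the real ball of radius $\rho$. For a large even integer $k$, set $n=2^k$ and $\delta=n^{-4}$.

*Exact powers of $s$.* For distinct $i,j\in\{2,3,4\}$ and a polynomial $\varphi$ in $s$, let $U_{ij}(\varphi)=\exp(\varphi e_{ij})$. This is the map $X\mapsto X(I+\varphi e_{ij})$, and it preserves $s$. If $l$ is the third index in $\{2,3,4\}$, then
$$(I+\varphi e_{il})(I+\chi e_{lj})(I-\varphi e_{il})(I-\chi e_{lj})=I+\varphi\chi e_{ij}.\tag{6}$$

We claim that for $0\le m\le2^r$, the map $U_{ij}(\pm\delta s^m)$ is a word of at most $(4/\delta)^r$ letters of the forms $U(\pm\delta)$ and $U(\pm\delta s)$. Moreover, each prefix is a product of at most $4r+1$ maps $U(ts^{m'})$ with $|t|\le\delta$ and $m'\le2^r$.

The case $r=0$ is immediate. For the inductive step, split $m=m_1+m_2$ with $m_1,m_2\le2^{r-1}$. Repeat (6) exactly $1/\delta$ times with $\varphi=\pm\delta s^{m_1}$ and $\chi=\delta s^{m_2}$. A prefix consists of one map $U(ts^m)$, at most three complete factors, and a prefix from the previous level. This proves the claim.

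*Approximating the missing field.* Put $\psi=\sum_{m<n}s^m$. Concatenating $n$ of these words gives $U_{24}(\pm\delta\psi)$. The fixed field $Z=c(1-s)G_{13}e_{43}$ lies in $\mathcal W_2\subset\mathcal A_3$, and (1) gives
$$[\psi e_{24},Z]=c(1-s^n)G_{13}e_{23}=c\,G_{13}e_{23}+O(n^{-1/2}).$$
The estimate uses $\sup_{0\le x\le1}x(1-x^2)^n=O(n^{-1/2})$.

Both fields fix the first column. Once that column is frozen, $\psi$ is a constant in $[0,n]$. The commutator of their time-$\delta$ flows is therefore $\mathrm{id}+\delta^2[\psi e_{24},Z]+O(n^3\delta^3)$.

Concatenate these commutators with $\exp(\delta^2F_0)$. We obtain a word of $L=O(n(4/\delta)^k)=e^{O(k^2)}$ letters equal to
$$\mathrm{id}+\delta^2F+O(\delta^2n^{-1/2}).\tag{7}$$
Each prefix, and its inverse, is a product of $O(k)$ maps that are $\mathrm{id}+O(n^2\delta)$ in $C^1$. Hence every subword is $\mathrm{id}+O(kn^{-2})$ in $C^1$ on the ball of radius $\rho-1$.

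*Replacing letters by blocks.* Every letter is $\exp(tY)$ with $0\le t\le\delta$ and $Y$ in a fixed finite subset of $\mathcal A_3$. Here we use $\omega(G_{11}e_{ij})=0$ for $j\ne1$. Put $\eta=\delta^2/(nL)$. Repeating the word of Lemma 9 at step size $\eta$ exactly $\lfloor t/\eta\rfloor$ times approximates the letter within $O(\eta)$. This takes $O(\eta^{-4})$ tied blocks, with prefixes $\mathrm{id}+O(\delta)$.

By Lemma 6(b), estimate (7) survives the replacement. Lemma 6(a) gives error $O(2^{-k/2})$ for all $T\ge e^{c'k^2}$, with a fixed $c'$. Choose the largest even $k$ satisfying this inequality. □

## C COMPLETE PROOFS OF THE LOWER BOUNDS

### C.1 Test Functions

Let $\mathcal U$ be a finite-dimensional space of polynomial fields containing $F$ and all weights up to two. Choose a finite tuple $z_0$ of states in $\mathcal K$ on which evaluation of $\mathcal U$ is injective. Fields and blocks act on tuples componentwise. Evaluation remains uniformly injective near $z_0$.

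A *flag* is a chain $\mathcal L_1\subset\dots\subset\mathcal L_n\subset\mathcal U$ with $[\mathcal L_j,\mathcal L_j]\subset\mathcal L_{j+1}$ for $j<n$. We always take $\mathcal U$ large enough to contain the flags in use.

**Lemma 10 (Almost Conserved Function).** *Let $\mu$ be a linear functional on $\mathcal U$ that vanishes on $\mathcal L_n$. There is a function $Q_b(z)$, analytic in $(b,z)$ near $(z_0,z_0)$, such that $Q_b(b)=0$ and*
$$Y(Q_b)(b)=\mu(Y)\quad(Y\in\mathcal U),\qquad Y(Q_b)(z)=O\big(|Y|\,|z-b|^{n+1-j}\big)\quad(Y\in\mathcal L_j).\tag{8}$$

*Proof.* Choose a basis $Y_1,\dots,Y_d$ of $\mathcal L_n$ adapted to the flag, with levels $j_1\le\dots\le j_d$. Let $v$ range over a complement of $\mathcal L_n$ in $\mathcal U$. Let $r$ range over a complement of $\mathcal U(z_0)$ in the space of tuples. By the inverse function theorem,
$$z=\exp(u_1Y_1)\circ\dots\circ\exp(u_dY_d)\big(b+v(b)+r\big)\tag{9}$$
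defines coordinates $(u,v,r)$ centered at $b$, analytically in $b$. Put $Q_b(z)=\mu(v)$. The first two properties follow directly.

The coordinate field $\partial/\partial u_a$ is the pushforward of $Y_a$ by the flows with indices below $a$. It annihilates $Q_b$. Expanding the pushforward gives
$$0=Y_a(Q_b)+\sum_{1\le|\alpha|\le n}u^\alpha Y_{a,\alpha}(Q_b)+O(|u|^{n+1}).$$
Here $Y_{a,\alpha}$ is a multiple of an $|\alpha|$-fold bracket of $Y_a$ with earlier basis fields. It lies in $\mathcal L_{j_a+|\alpha|}$ whenever that index is at most $n$.

We prove by induction on $m\le n$ that $Y(Q_b)=O(|u|^{\min(m,n+1-j)})$ for all $j$ and all $Y\in\mathcal L_j$. The case $m=0$ is trivial. In the displayed sum, apply the hypothesis when $j_a+|\alpha|\le n$, and boundedness otherwise. Every term is $O(|u|^{\min(m+1,n+1-j_a)})$, which completes the induction. Finally, $|u|=O(|z-b|)$. □

Consider any depth-$T$ network. Put $h=1/T$, and let $\varepsilon$ be the maximum of $h$ and its tracking error. We may assume that $\varepsilon$ is small. Any lower bound on $\varepsilon$ of larger order than $h$ is then a bound on the error itself.

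Let $z_k=\Psi_k(z_0)$, $\gamma(t)=\exp(tF)(z_0)$ and $b_k=\gamma(kh)$. Fix a small $t_0>0$, common to the test functions used together. All averages below are over $0\le k<\lfloor t_0T\rfloor$.

Let $(f_k,A_k)$ be the block taking $z_k$ to $z_{k+1}$. Its displacement is the field $A_k+f_k(I+A_k)\in\mathcal U$, whose value at $z_k$ is $O(\varepsilon)$. Injectivity of evaluation gives
$$|A_k|+|f_k|=O(\varepsilon).\tag{10}$$

Set $\Delta_k=Q_{b_k}(z_{k+1})-Q_{b_k}(z_k)$. Differentiating $Q_{\gamma(t)}(\gamma(t))=0$ shows that $\partial_tQ_{\gamma(t)}(z)=-\mu(F)+O(|z-\gamma(t)|)$. Thus
$$Q_{b_{k+1}}(z_{k+1})-Q_{b_k}(z_k)=\Delta_k-h\mu(F)+O(h\varepsilon).$$
The left side telescopes to $O(\varepsilon)$, so
$$h\mu(F)=\operatorname{avg}\Delta_k+O(h\varepsilon).\tag{11}$$

To estimate $\Delta_k$, integrate $dQ_{b_k}$ along the two straight segments of the block. Both stay within $O(\varepsilon)$ of $b_k$. At parameter $\tau\in[0,1]$, the feed-forward segment follows the linear field $(I+\tau A_k)^{-1}A_k$. All our flags have $\mathcal W_0\subset\mathcal L_1$, so this segment contributes $O(\varepsilon^{n+1})$. The attention segment follows
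$$f_k\circ(\mathrm{id}+\tau f_k)^{-1}=f_k-\tau Df_k\,f_k+\sum_{w\ge3}\tau^{w-1}Z_w(f_k).\tag{12}$$
Fixed-point iteration for the inverse shows that $Z_w(f_k)\in\mathcal W_w$ is homogeneous of degree $w$ in $f_k$. Truncation at a fixed weight $w$ leaves $O(|f_k|^{w+1})$. We apply (8) to each retained term.

### C.2 Untied Blocks

Let $F=-\nabla E$ with $p\ge3$. Let $\mathcal L_j$ consist of all weights up to $2^{j-1}$, and take $n=\nu-1$. Then $F\notin\mathcal L_n$, so we can choose $\mu(F)=1$. Since $\mathcal W_w\subset\mathcal L_w$, equations (8), (10) and (12) give $\Delta_k=O(\varepsilon^{n+1})$. By (11), $h=O(\varepsilon^\nu)$.

For $p=2$, let $f=F^{(1)}$. By (5), $Df\,f\ne0$. Choose $\mu$ vanishing on $\mathcal L_1=\mathcal W_0+\mathcal W_1$ with $\mu(DF\,F)=1$, and put $\theta_k=dQ_{b_k}(b_k)$. Suppose the tracking error is $\eta\le h$, and write $d_k=z_k-b_k$. The displacement field of each block lies in $\mathcal L_1$ and has size $O(h)$. Taylor expansion at $b_k$ gives
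$$\theta_k(d_{k+1}-d_k)=-\tfrac12h^2+O(h\eta+h^3).$$
Since $\theta_{k+1}-\theta_k=O(h)$, summation by parts bounds the sum of the left sides by $O(\eta)$. Hence $h=O(\eta+h^2)$.

This proves the lower bound in Theorem 5(a). Tied blocks are a subclass, so it also proves those in Theorem 4(a) and the first case of 5(b). □

### C.3 Tied Blocks

Now let the network be tied, and put $\sigma^2=\operatorname{avg}|f_k|^2$. By Lemmas 1 and 3, the spaces
$$\mathcal L_1=\mathcal W_0,\qquad\mathcal L_2=\mathcal W_0+\mathcal G,\qquad\mathcal L_j=\mathcal A_{j-1}\quad(j\ge3)\tag{13}$$
form a flag, and $\mathcal W_w\subset\mathcal L_{w+2}$ for $w\ge2$.

**Lemma 11 (Step Budget).** *Let $\lambda$ be a linear functional on $\mathcal P_3$ with $\lambda(\|a\|^2)>0$ for all nonzero $a\in\mathcal G$. For some constant $c>0$,*
$$h\,\lambda\big(\langle X,F^{(2)}\rangle\big)+c\sigma^2\le O(\varepsilon^4+h\varepsilon).$$

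*Proof.* By Lemma 3, $\mu(Y)=\lambda(\langle X,Y^{(2)}\rangle)$ vanishes on $\mathcal L_3$. By (5), $\mu(Df_k\,f_k)=3\lambda(\|f_k\|^2)$. Using $n=3$ in (8) and (12), we get
$$\Delta_k=-\tfrac32\lambda(\|f_k\|^2)+O\big(\varepsilon^4+\varepsilon^2|f_k|+\varepsilon|f_k|^2\big).$$
Insert this in (11). The quadratic form $\lambda(\|a\|^2)$ is positive definite, so it absorbs the last two error terms at a cost of $O(\varepsilon^4)$. □

Taking $\lambda$ to be integration over the unit sphere gives
$$\sigma^2=O(\varepsilon^4+h)\ \text{ in general},\qquad\sigma^2=O(\varepsilon^4+h\varepsilon)\ \text{ if }F^{(2)}=0.\tag{14}$$

*Theorem 5(b), second case.* The cone $\Sigma$ is the image of a positive semidefinite cone under a linear map that kills no nonzero element of that cone. It is therefore closed and convex. If $E_3\notin\Sigma$, some $\lambda$ is nonnegative on $\Sigma$ and negative at $E_3$. Add a small multiple of the sphere integral to make it strictly positive on $\Sigma\setminus\{0\}$. Then $\lambda(\langle X,F^{(2)}\rangle)=-6\lambda(E_3)>0$, and Lemma 11 gives $h=O(\varepsilon^4)$. □

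*Theorem 4(b).* Use (13) with $n=2$ and $\mu(F)=1$. Then $\Delta_k=O(\varepsilon^3+\varepsilon|f_k|)$. Equation (11) and the second part of (14) give
$$h=O\big(h\varepsilon+\varepsilon^3+\varepsilon^{3/2}h^{1/2}\big).$$
Hence $h=O(\varepsilon^3)$. □

*Theorem 5(c).* Use (13) with $n=\kappa(F)-1\ge3$. If $n=3$, enlarge $\mathcal L_3$ to all weights up to two. In either case $F\notin\mathcal L_n$, so choose $\mu(F)=1$.

For $n\ge4$, the term of weight $w\ge2$ in (12) contributes $O(|f_k|^w\varepsilon^{\max(0,n-1-w)})=O(|f_k|^2\varepsilon^{n-3})$. For $n=3$, these terms contribute $O(|f_k|^2\varepsilon)$. By (11) and (14),
$$h=O\big(h\varepsilon+\varepsilon^{n+1}+\sigma\varepsilon^{n-1}+\sigma^2\varepsilon^{\max(1,n-3)}\big)=O\big(h\varepsilon+\varepsilon^{n+1}+h^{1/2}\varepsilon^{n-1}\big).$$
Since $2n-2\ge n+1$, this gives $h=O(\varepsilon^{\kappa(F)})$. The claims about the value of $\kappa(F)$ follow from (2). □

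### C.4 The Lower Bound in Theorem 4(c)

Here the length $n$ of the flag grows, so we track the constants. Put $q=2^n$. Write $\mathrm{poly}$ for a bound $q^{O(1)}$ whose exponent is independent of $n$.

Let $\mathcal U$ consist of all weights up to $q$. Let $\mathcal L_j$ be the fields of weight at most $2^{j-1}$ whose weight-one part lies in $\mathcal H$. This is a flag by Lemma 1. Take $\mu(Y)$ to be a fixed multiple of an entry of $\omega(Y^{(1)})$, chosen so that $\mu(F)=1$.

*Size of the coordinate chart.* We use Markov's inequality on a ball: a real polynomial $P$ of degree $m$ satisfies $\sup_{\mathcal K}|\nabla P|\le m^2R^{-1}\sup_{\mathcal K}|P|$ (Kellogg, 1928). For $Y\in\mathcal U$ with $\sup_{\mathcal K}\|Y\|=1$, it has three consequences.

- Three differentiations give $|\mu(Y)|\le\mathrm{poly}$.
- The Taylor series bounds $Y$ by a constant on the complex $q^{-2}$-neighborhood of $\mathcal K$.
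- On a $cq^{-2}$-net of $\mathcal K$, with $c$ a small constant, $\max\|Y\|\ge\frac12$.

Let $z_0$ be such a net, with at most $\mathrm{poly}$ points. Give $\mathcal U$ the Euclidean norm $|Y(z_0)|$, which is within a factor $\mathrm{poly}$ of the supremum norm. In Lemma 10, choose the basis orthonormal and both complements orthogonal. The differential of (9) at the origin, for $b=z_0$, is then an isometry.

There are at most $\mathrm{poly}$ flows in (9). By the second consequence, the map (9) is holomorphic in $(b-z_0,u,v,r)$, with values within distance $1$ of $z_0$, on a complex ball of radius $1/\mathrm{poly}$. Cauchy's inequalities bound its first and second derivatives by $\mathrm{poly}$ on half that ball. The contraction proof of the inverse function theorem now shows that $Q_b(z)$ is holomorphic, with $|Q_b(z)|\le1$, for $b,z$ within $1/\mathrm{poly}$ of $z_0$.

We may consequently take $t_0=1/\mathrm{poly}$. Provided $\varepsilon\le1/\mathrm{poly}$, the bound $|z_k-b_k|=O(\varepsilon)$ and equations (10) and (11) hold with constants $\mathrm{poly}$.

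*Size of one step.* For each $b=b_k$, consider
$$(\zeta,A,a)\longmapsto Q_b\big((b+\zeta+a(b+\zeta))(I+A)\big)-Q_b(b+\zeta),\qquad a\in\mathcal G.$$
This function extends holomorphically, with modulus at most $2$, to a complex ball of radius $1/\mathrm{poly}$. We have $\mathcal W_0+\mathcal G\subset\mathcal L_1$, and $\mathcal W_w\subset\mathcal L_w$ for $2\le w\le n$. So (8) and (12) show that all its Taylor terms of total degree at most $n$ vanish. This conclusion does not depend on the size of the constants in (8).

The Schwarz lemma therefore gives $|\Delta_k|\le2(\mathrm{poly}\cdot\varepsilon)^{n+1}$. By (11), there is a constant $c$, independent of $n$, such that
$$h\le2^{cn}h\varepsilon+2\,(2^{cn}\varepsilon)^{n+1}\qquad\text{whenever }2^{cn}\varepsilon\le1.$$

Choose the largest $n$ with $2^{cn}\le\varepsilon^{-1/2}$. For small $\varepsilon$, we obtain $h\le4\varepsilon^{(n+1)/2}$ with $n+1>\log_2(1/\varepsilon)/(2c)$. Hence $\log T=\Omega(\log^2(1/\varepsilon))$, which is the claimed bound. □
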